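# Efficient pooling of rays for multivariate tail probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the representation of Wadsworth and Tawn, a joint survivor function in exponential margins decays along each ray at a rate given by the angular dependence function. This function is estimated by applying Hill's estimator to the $k$ largest of $n$ observations on each ray, and the results are often pooled across rays. We ask how much pooling gains, and whether Hill's estimator is the right one to pool. For smooth, asymptotically independent tails in $d$ dimensions, the effective sample size rises from $k$ to order $k\log^{d-1}(n/k)$. We find the exact information bound, and show that the pooled Hill estimator has efficiency $1/\binom{2d-2}{d-1}$, whatever the dependence structure. In two dimensions, a martingale representation gives the limit law for every $k=o(n)$, bounded or not. A single spacing from each ray does exactly as well as Hill's average of $k$ spacings. Discarding most of the top spacings halves the variance and attains the bound, even when the margins are unknown.

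## 1. Introduction

Let $\mathbf X$ be a random $d$-vector with standard exponential margins and survivor function $S(\mathbf z)=\mathsf P(\mathbf X>\mathbf z)$. Under asymptotic independence, classical extreme value theory does not describe how fast $S$ decays. Ledford and Tawn [14] modelled the decay along the diagonal. Wadsworth and Tawn [21] extended this to every direction $\boldsymbol\omega$ in the unit simplex, by assuming that
$$
S(t\boldsymbol\omega)=L(e^t;\boldsymbol\omega)\,e^{-t\lambda(\boldsymbol\omega)}, \tag{1.1}
$$
with $L(\cdot\,;\boldsymbol\omega)$ slowly varying. The *angular dependence function* $\lambda$ is the restriction to the simplex of a function $\kappa$ that is homogeneous of order one.

The left side of (1.1) is the survivor function of $T(\boldsymbol\omega)=\min_i X_i/\omega_i$. For an independent sample of size $n$, let $T_{(1)}(\boldsymbol\omega)\ge\dots\ge T_{(n)}(\boldsymbol\omega)$ be the ordered values of this variable, and define the normalized spacings
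$$
Z_j(\boldsymbol\omega)=j\{T_{(j)}(\boldsymbol\omega)-T_{(j+1)}(\boldsymbol\omega)\}.
$$
The estimator of $1/\lambda(\boldsymbol\omega)$ proposed in [21] is Hill's [12], the mean of $Z_1(\boldsymbol\omega),\dots,Z_k(\boldsymbol\omega)$. It is a rough function of $\boldsymbol\omega$. Murphy-Barltrop, Wadsworth and Eastoe [16] therefore pool the rays in a composite likelihood, and find improvements by simulation. All rays are computed from the same observations, however. How much information do they hold together, and does Hill's estimator extract it?

Existing limit theory does not seem to address this. Draisma *et al.* [8] and Lalancette, Engelke and Volgushev [13] treat equal marginal growth rates, that is, one ray. Mhalla, Opitz and Chavez-Demoulin [15] also work at a fixed direction, while de Valk [7] proves consistency of probability estimates on the logarithmic scale. Daouia, Padoan and Stupfler [6] pool finitely many Hill estimators, and Einmahl and Lin [10] treat a continuum of them under asymptotic dependence. In those two settings the rate remains $k^{1/2}$.

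Here the rate changes, and so does the best choice of weights. Put $\ell=\log(n/k)$. We show that averages over rays converge at rate $(k\ell^{d-1})^{1/2}$. For $d=2$, the spacings $Z_j$ and $Z_m$, which are asymptotically independent on each ray, have after pooling a covariance proportional to
$$
\Sigma_{jm}=\frac{1+\delta_{jm}}{\max(j,m)}, \tag{1.2}
$$
where $\delta_{jm}$ is Kronecker's delta. Under (1.2), the mean of the first $k$ spacings has variance $2/k$, and so has the $k$th spacing alone. The mean of the last $b$ of them, with $1\ll b\ll k$, has variance close to $1/k$. We prove that no regular estimator does better.

Several ingredients are borrowed. The mean of the last $b$ spacings is the trimmed Hill estimator of Bhattacharya, Kallitsis and Stoev [3], who introduced it for robustness; on one ray it inflates the variance by $k/b$. The order $\log^{d-1}n$ is familiar from the number of Pareto-optimal points in a sample (Barndorff-Nielsen and Sobel [2]). Following the boundary of a planar sample with a jump martingale is an idea of Groeneboom [11], who used it for convex hulls. Lower bounds for univariate tail indices by local perturbation are developed in Drees [9].

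Section 2 gives the assumption and its first consequences. Section 3 derives the limit laws. Section 4 establishes the information bound and gives examples. Section 5 treats unknown margins and composite likelihood, and Section 6 discusses the scope of the results.

## 2. The sample near a level surface

### 2.1. Regularity assumption

Write $H=-\log S$ and $|\mathbf z|=\sum|z_i|$, and call $\mathbf z/|\mathbf z|$ the angle of $\mathbf z$. Subscripts on $H$ and $\kappa$ denote partial derivatives, and $\mathrm d\boldsymbol\omega=\mathrm d\omega_1\cdots\mathrm d\omega_{d-1}$. Let $J$ be a compact convex subset of the open simplex, let $I$ be a compact convex subset of the interior of $J$, and put $\mathcal C=\{t\boldsymbol\omega:\boldsymbol\omega\in J,\ t\ge t_0\}$.

We assume throughout that, on a neighbourhood of $\mathcal C$, the function $H$ is finite and $d$ times continuously differentiable, and $\kappa$ is continuously differentiable with every $\kappa_i>0$. We also assume that, uniformly in $\boldsymbol\omega\in J$ as $t\to\infty$,
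$$
\nabla H(t\boldsymbol\omega)\to\nabla\kappa(\boldsymbol\omega),\qquad t^{1/2}\,\nabla^qH(t\boldsymbol\omega)\to0\quad(2\le q\le d). \tag{2.1}
$$
The first limit is a von Mises form of the smoothness conditions in Section 3.1 of [21]. The second is mild, since a smooth homogeneous function has second derivatives of order $1/t$. No smoothness is required outside $\mathcal C$.

Let $k=k_n\ge1$ satisfy $k/n\to0$, and put $\ell_j=\log(n/j)$ and $\ell=\ell_k$. The letter $C$ denotes constants that do not depend on $n$, $k$, $j$ or $\boldsymbol\omega$, and all bounds are for $n$ large. Define
$$
\varepsilon=\ell^{-1}+\sup\{\|\nabla^qH(\mathbf z)\|:\ \mathbf z\in\mathcal C,\ H(\mathbf z)\ge\ell/2,\ 2\le q\le d\}.
$$
After increasing $t_0$, we have
$$
\begin{gathered}
C^{-1}\le H_i\le C\ \text{ on }\mathcal C,\qquad \varepsilon=o(\ell^{-1/2}),\\
H/\kappa\to1\ \text{ and }\ \nabla H-\nabla\kappa\to0\ \text{ uniformly on }\mathcal C\cap\{H\ge\ell/2\}.
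\end{gathered} \tag{2.2}
$$
Sections 2 and 3 use (2.1) only through (2.2). Their results therefore also hold for laws that vary with $n$ and satisfy (2.2).

Let $t(\boldsymbol\omega,s)$ solve $H(t\boldsymbol\omega)=s$, and let $\gamma(\boldsymbol\omega,s)=\partial t/\partial s=1/(\boldsymbol\omega\cdot\nabla H)$. This is the finite-level version of $1/\lambda$. It converges uniformly to $1/\lambda$, and $|\partial\gamma/\partial s|\le C\varepsilon$ for $s\ge\ell/2$.

We pool by integrating against a bounded, almost everywhere continuous function $\varphi$ that vanishes off $I$. The limits are expressed through
$$
\iota(\boldsymbol\omega)=\frac{\kappa_1(\boldsymbol\omega)\cdots\kappa_d(\boldsymbol\omega)}{\lambda(\boldsymbol\omega)^d},\qquad
v(\varphi)=\int_I\frac{\varphi^2}{\lambda^2\iota}\,\mathrm d\boldsymbol\omega .
$$

### 2.2. Consequences of the assumption

**Property 1.** *In the coordinates $\boldsymbol\omega=\mathbf z/|\mathbf z|$ and $r=H(\mathbf z)-\ell$, the mean measure of the sample is, uniformly on $\mathcal C\cap\{r\ge-\ell/2\}$,*
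$$
\{1+o(1)\}\,k(\ell+r)^{d-1}\iota(\boldsymbol\omega)e^{-r}\,\mathrm d\boldsymbol\omega\,\mathrm dr .
$$

*Proof.* The density on $\mathcal C$ is $p=(-1)^d\partial_1\cdots\partial_de^{-H}=e^{-H}\{H_1\cdots H_d+O(\varepsilon)\}$. Also $\mathrm d\mathbf z=t^{d-1}\gamma\,\mathrm d\boldsymbol\omega\,\mathrm dr$ and $t\sim(\ell+r)/\lambda$. ∎

Thus each ray uses $k$ observations, but about $k\ell^{d-1}\int_I\iota$ observations lie beyond the surface formed by the thresholds.

Next let $\xi_1>\dots>\xi_n$ be standard exponential order statistics, with $\xi_{n+1}=0$. By Rényi's representation, the variables $E_j=j(\xi_j-\xi_{j+1})$ are independent and standard exponential. Put $j_0=ke^{-\sqrt\ell/2}$, and let $G_j$ be the event that $\xi_j$ and $\xi_{j+1}$ both lie in $(\ell-\sqrt\ell,\ell+\sqrt\ell)$.

**Property 2.** *For every $q\ge1$, $\|\xi_j-\ell_j\|_q\le C_qj^{-1/2}$, and $\mathsf P(G_j^c)\le C_q(j\ell)^{-q}$ for $j_0\le j\le k$. If $N=\#\{j:\xi_j>\ell\}$, then*
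$$
\mathsf E|\xi_{k+1}-\ell-(N/k-1)|\le Ck^{-3/4}. \tag{2.3}
$$

*Proof.* The first bound is Rosenthal's inequality for $\xi_j=\sum_{i\ge j}E_i/i$, and the second follows by Markov's inequality.

The last is a Bahadur-type bound. Condition on $w=ne^{-\xi_{k+1}}$. If $w>k$, then $k-N$ is binomial with parameters $k$ and $1-k/w$. Otherwise $N-k-1$ is binomial with parameters $n-k-1$ and $(k-w)/(n-w)$. In both cases $N-k$ has conditional mean $k-w+O\{1+(k-w)^2/k\}$ and conditional variance at most $|k-w|$. Now use $\mathsf E(w-k)^2=O(k)$, the identity $\xi_{k+1}-\ell=-\log(w/k)$, and $|\log u-u+1|\le(u-1)^2+\log^2u$. ∎

Let $N(\mathbf z)$ count the observations that exceed $\mathbf z$ in every coordinate. Then
$$
Z_j(\boldsymbol\omega)=j\int_0^\infty 1\{N(t\boldsymbol\omega)=j\}\,\mathrm dt. \tag{2.4}
$$
Property 2 applies on each ray, with $\xi_j=H(T_{(j)}\boldsymbol\omega)$.

For a bivariate vector $(X,Y)$ it also applies on the vertical line with abscissa $x$. Indeed, the variable equal to $H(x,Y)$ when $X>x$, and to $X$ otherwise, is standard exponential. Horizontal lines are treated symmetrically. On all three kinds of line, $N(\mathbf z)=\#\{j:\xi_j>H(\mathbf z)\}$ inside $\mathcal C$. We use $\xi_j$, $E_j$ and $G_j$ for whichever line is under discussion.

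## 3. Limits across rays

In Sections 3.1 and 3.2 we take $d=2$ and identify $\boldsymbol\omega=(\omega,1-\omega)$ with $\omega$. We suppose that $\varphi$ has bounded variation, and may take it right-continuous. Here $v(\varphi)=\int\varphi^2/(\kappa_1\kappa_2)$. The pooled and centred spacings are
$$
A_j=\int_I\varphi(\omega)\{Z_j(\omega)-\gamma(\omega,\ell_j)\}\,\mathrm d\omega .
$$

### 3.1. A martingale representation

We shall treat $X$ as a lifetime and $Y$ as a covariate. By (2.4), a pooled spacing is a weighted area of the region $\{N=j\}$. This area turns out to be close to the compensator of a jump process whose total is almost deterministic.

We first fix the geometry. The coordinates of $\boldsymbol\omega/\lambda(\omega)$ have derivatives $\kappa_2/\lambda^2$ and $-\kappa_1/\lambda^2$, so both are strictly monotone on $J$. Write $u(\omega)=\omega/\lambda(\omega)$. Choose a compact interval $I'$ with $I\subset\operatorname{int}I'$ and $I'\subset\operatorname{int}J$, and put
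$$
[x_0,x_1]=\ell\,u(I'),\qquad B=\{\mathbf z\in\mathcal C:|H(\mathbf z)-\ell|<\sqrt\ell\}.
$$
By (2.2), for $\omega\in I'$ the vertical and horizontal lines through $\ell\boldsymbol\omega/\lambda(\omega)$ cross the band $B$ completely. They do so at points $\ell\{\boldsymbol\omega/\lambda(\omega)+o(1)\}$, uniformly in $\omega$. Each of these two families of lines covers the part of $B$ with angle in $I$.

Define $y^*$ by $H(x_0,y^*)=\ell+\sqrt\ell$, and let
$$
D=\{(x,y):x_0\le x\le x_1,\ y\le y^*,\ H(x,y)>\ell-\sqrt\ell\}.
$$
The angle of a point of $D$ lies between that of $(x_0,y^*)$ and that of the bottom of its vertical crossing. Hence $D\subset\mathcal C$.

Put $\tilde Y=\min(Y,y^*)$. For $(x,y)\in D$, the hazard of $X$ at $x$ given $\tilde Y=y$ is
$$
\theta(x,y)=H_1-H_{12}/H_2\quad(y<y^*),\qquad\theta(x,y^*)=H_1(x,y^*).
$$
Thus $\theta=H_1+O(\varepsilon)$ on $D$. Set $\theta=0$ elsewhere.

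Call observation $i$ *at risk* at time $x$ if $X_i>x$. Let $\Theta_j(x)$ be the sum of $\theta(x,\tilde Y_i)$ over the $j$ highest observations at risk, ordered by $Y_i$. Define
$$
g(\mathbf z)=\frac{\varphi(\mathbf z/|\mathbf z|)\,1_B(\mathbf z)}{|\mathbf z|\,H_1(\mathbf z)},\qquad
\Delta_j(x)=\int g(x,y)1\{N(x,y)=j\}\,\mathrm dy .
$$
Since $|g|\le C/\ell$ and $H_2\ge1/C$, on each vertical line
$$
|\Delta_j(x)|\le CE_j/(j\ell). \tag{3.1}
$$

Let $Q_j$ be the sum of $\Delta_j(x-)$ over the times $x\in[x_0,x_1]$ at which one of the $j$ highest observations leaves the risk set. Put
$$
\Lambda_j=\int_{x_0}^{x_1}\Delta_j\Theta_j\,\mathrm dx,\qquad M_j=Q_j-\Lambda_j .
$$
Take the filtration in which all the $\tilde Y_i$ are known initially and the $X_i$ are revealed as $x$ increases. The jump attached to observation $i$ is
$$
\int g(x,y)1\{N(x-,y)=j,\ \tilde Y_i>y\}\,\mathrm dy .
$$
It is bounded, and it is predictable because $g$ vanishes for $y\ge y^*$. It is zero unless $(x,\tilde Y_i)\in D$. The $M_j$ are therefore terminal values of square-integrable martingales, with
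$$
\langle M_j,M_m\rangle=\int_{x_0}^{x_1}\Delta_j\Delta_m\Theta_j\,\mathrm dx,\qquad j\le m. \tag{3.2}
$$

**Property 3.** *For $j_0\le j\le k$, $\ \mathsf E|A_j+M_j|\le C\varepsilon j^{-1/2}$.*

*Proof.* Let $F_j=j\int gH_11\{N=j\}\,\mathrm d\mathbf z$. We compare successive terms in the list
$$
\int\varphi Z_j\,\mathrm d\omega,\qquad F_j,\qquad\Lambda_j,
$$
and then compare $Q_j$ with the centring term of $A_j$.

Since $\mathrm d\mathbf z=t\,\mathrm dt\,\mathrm d\omega$, equation (2.4) shows that the first two terms differ by at most $C\int_IZ_j1_{G_j^c}\,\mathrm d\omega$. We have $Z_j\le C(j+E_j)$, so by Property 2 the mean of this bound is at most $Cj^{-1/2}/\ell$.

Next, with $\mathbf z=(x,y)$,
$$
\Lambda_j-F_j=\int g(\mathbf z)1\{N(\mathbf z)=j\}\sum_{i:\,X_i>x,\,Y_i>y}\{\theta(x,\tilde Y_i)-H_1(\mathbf z)\}\,\mathrm d\mathbf z .
$$
Given $N(\mathbf z)=j$, the $j$ summands are independent and identically distributed. They have mean zero, because
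$$
\mathsf E\{\theta(x,\tilde Y);X>x,Y>y\}=\int_y^{y^*}p(x,y')\,\mathrm dy'-\partial_1S(x,y^*)=H_1(\mathbf z)S(\mathbf z).
$$
They are bounded by $C\varepsilon(1+\tilde Y_i-y)$, and $\tilde Y_i-y$ has conditional survivor function at most $e^{-s/C}$. The sum therefore has conditional mean absolute value at most $C\varepsilon j^{1/2}$. Moreover,
$$
\int1_B(x,y)\,\mathsf P\{N(x,y)=j\}\,\mathrm dy\le C\int_0^\infty\binom nje^{-js}(1-e^{-s})^{n-j}\,\mathrm ds=\frac Cj .
$$
Since $|g|\le C/\ell$ and $x_1-x_0\le C\ell$, we obtain $\mathsf E|\Lambda_j-F_j|\le C\varepsilon j^{-1/2}$.

Finally, let $X_{(j)}(y)$ be the point at which $N(\cdot,y)$ falls from $j$ to $j-1$. Interchanging the sum and the integral gives
$$
Q_j=\int g\{X_{(j)}(y),y\}\,\mathrm dy,
$$
where the integrand is zero if there is no such point. Let $x_j(y)$ solve $H(x,y)=\ell_j$. Along this curve $H_1\,\mathrm dx+H_2\,\mathrm dy=0$, so $|\mathrm dy|=|\mathbf z|H_1\gamma(\omega,\ell_j)\,\mathrm d\omega$. Hence
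$$
\int g\{x_j(y),y\}\,\mathrm dy=\int\varphi(\omega)\gamma(\omega,\ell_j)\,\mathrm d\omega .
$$
We compare the two integrands on each horizontal line. The events $G_j^c$ contribute at most $C\,\mathsf P(G_j^c)$ to the mean error. On $G_j$, the two points lie in $B$ and are within $C\zeta$ of each other, where $\zeta=|\xi_j-\ell_j|$.

The factor $1/(|\mathbf z|H_1)$ has derivative $O(\varepsilon/\ell)$, so its variation contributes at most $C\varepsilon\,\mathsf E\zeta$. The two values of $\varphi$ differ by at most the variation of $\varphi$ on $[\omega-C\zeta/\ell,\omega+C\zeta/\ell]$. As the law of $\zeta$ is the same on every line, Fubini's theorem bounds this contribution by $C\,\mathsf E\zeta/\ell$. Property 2 completes the proof. ∎

**Property 4.** *Uniformly in $j_0\le j\le m\le k$,*
$$
\mathsf E\big|m\ell\,\langle M_j,M_m\rangle-(1+\delta_{jm})v(\varphi)\big|\to0 .
$$

*Proof.* Let $x=\ell u(\omega)$, where $\omega$ is a continuity point of $\varphi$. On the event $G_j$ for this vertical line,
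$$
j\ell\,\Delta_j(x)=E_j\Big\{\frac{\varphi\lambda}{\kappa_1\kappa_2}(\omega)+o(1)\Big\},\qquad
\Big|\frac{\Theta_j(x)}j-\kappa_1(\omega)\Big|\le o(1)+\frac{C\varepsilon}j\sum_{i\le j}(\xi_i-\xi_{j+1}).
$$
The $o(1)$ terms have deterministic bounds free of $j$, and the last sum equals $E_1+\dots+E_j$. Substitute $\mathrm dx=\ell\kappa_2\lambda^{-2}\mathrm d\omega$ in (3.2), and use (3.1) and $\Theta_j\le Cj$ for domination. Up to an error that tends to zero in $L^1$, uniformly in $j$ and $m$,
$$
m\ell\,\langle M_j,M_m\rangle=\int_I\frac{\varphi^2}{\kappa_1\kappa_2}\,W\{\ell u(\omega)\}\,\mathrm d\omega,\qquad W(x)=E_jE_m1_{G_j\cap G_m}.
$$
Here $\mathsf EW=1+\delta_{jm}+o(1)$ and $\mathsf EW^2\le24$. It remains to show that the covariance of $W(x)$ and $W(x')$ tends to zero, uniformly in $j$ and $m$, when $x'-x\to\infty$.

Put $U_i(x)=\tilde Y_i$ if $X_i>x$ and $(x,\tilde Y_i)\in D$, and $U_i(x)=\dagger$ otherwise. Then $W(x)$ is a function of $U_1(x),\dots,U_n(x)$, and $\mathsf P\{U_i(x)\ne\dagger\}=p_0:=e^{-\ell+\sqrt\ell}$.

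Let $f$ and $f'$ be functions of $U_1(x)$ and $U_1(x')$ respectively, both vanishing at $\dagger$. A point of $D$ stays in $D$ when its abscissa increases towards $x_1$, and $\theta\ge1/C$ on $D$. Hence
$$
\mathsf E|ff'|\le\{\mathsf E(f^2;X_1>x')\}^{1/2}\|f'\|_2\le e^{-(x'-x)/C}\|f\|_2\|f'\|_2 .
$$
Also $(\mathsf Ef)^2\le p_0\|f\|_2^2$, and likewise for $f'$. The maximal correlation of $U_1(x)$ and $U_1(x')$ is therefore at most $\{e^{-(x'-x)/C}+p_0\}/(1-p_0)$.

For independent pairs, the maximal correlation between the vector of first components and the vector of second components is the largest of the individual maximal correlations (Witsenhausen [22]). The same bound thus holds for the correlation of $W(x)$ and $W(x')$. ∎

### 3.2. Bivariate limits

**Proposition 1.** *Let $d=2$, let $\varphi$ have bounded variation, and let $k\ge1$ satisfy $k/n\to0$. Suppose that the weights $c_j=c_{j,n}$ satisfy*
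$$
\sum_{j\le k}|c_j|(k/j)^{3/4}=O(1),\qquad k\sum_{j,m\le k}c_jc_m\Sigma_{jm}\to\sigma^2, \tag{3.3}
$$
*with $\Sigma$ as in (1.2). Then*
$$
(k\ell)^{1/2}\sum_{j\le k}c_jA_j\ \xrightarrow{d}\ \mathcal N\{0,\sigma^2v(\varphi)\}.
$$

*Proof.* Apply Property 3 with $k$ replaced by $j$, and use (3.1) and (3.2). This gives $\mathsf E|A_j|\le C(j\ell)^{-1/2}$ for every $j\le k$. By (3.3),
$$
\sum_{j\le k}|c_j|j^{-1/2}\le Ck^{-1/2},\qquad\sum_{j<j_0}|c_j|j^{-1/2}\le Cj_0^{1/4}k^{-3/4}=o(k^{-1/2}).
$$
The terms with $j<j_0$ are therefore negligible. By Property 3 and $\varepsilon=o(\ell^{-1/2})$, it suffices to consider
$$
M=-(k\ell)^{1/2}\sum_{j_0\le j\le k}c_jM_j .
$$
Since $\max(j,m)\ge(jm)^{1/2}$, the same two bounds and Property 4 give $\langle M\rangle\to\sigma^2v(\varphi)$ in $L^1$.

When the $i$th highest observation leaves the risk set, only the martingales with $j\ge i$ jump. Apply Minkowski's inequality with respect to probability and to counting measure on $i$. By (3.1), the expected sum of the fourth powers of the jumps of $M$ is at most
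$$
C(k\ell)^2\,\ell\,\Big\{\sum_j\frac{|c_j|\,j^{1/4}}{j\ell}\Big\}^4\le\frac C{k\ell}\to0 .
$$
This implies Lindeberg's condition. By Rebolledo's theorem (Andersen *et al.* [1], Theorem II.5.1), that condition and convergence in probability of the predictable variation to a constant give a centred normal limit with that variance. ∎

The statistic is linear in $\varphi$, so the limit across rays is a Gaussian white noise of intensity $\sigma^2/(\kappa_1\kappa_2)$. For fixed $k$, the vector $\ell^{1/2}(A_1,\dots,A_k)$ converges to $\mathcal N\{0,v(\varphi)\Sigma\}$.

Now consider the trimmed Hill estimators
$$
\hat\gamma_b(\omega)=\frac1b\sum_{j=k-b+1}^kZ_j(\omega),\qquad1\le b\le k .
$$
For these, the first sum in (3.3) is at most $4$, and the second expression is
$$
\sigma^2_{k,b}=\frac{2k}{b^2}\sum_{i=1}^b\frac i{k-b+i}. \tag{3.4}
$$
Each summand lies between $i/k$ and $b/k$, so $1+1/b\le\sigma_{k,b}^2\le2$. The value $2$ occurs exactly at $b=k$, which is Hill's estimator, and at $b=1$, which is a single spacing. If $b\to\infty$ and $b/k\to0$, then $\sigma^2_{k,b}\to1$. Keeping half of the spacings already gives the limit $4(1-\log2)\approx1.23$ as $k\to\infty$.

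Every non-decreasing sequence of probability weights is a mixture of these weights, so by convexity its variance factor is at most $2$. Hill's weights minimize the variance on a single exponential ray. After pooling, they maximize it within this class.

### 3.3. Higher dimensions

For general $d$ we use the kernel estimators of Csörgő, Deheuvels and Mason [5],
$$
\hat\gamma_K(\boldsymbol\omega)=\frac1k\sum_{j\le k}K(j/k)Z_j(\boldsymbol\omega),\qquad K\in C^2[0,1],\quad\int_0^1K=1 .
$$
Put $K_0(r)=K(e^{-r})$ and $K_{m+1}(r)=\int_0^rK_m$. The centring is
$$
\bar\gamma_K(\boldsymbol\omega)=\int_0^\infty\gamma(\boldsymbol\omega,\ell+r)K_0(r)e^{-r}\,\mathrm dr .
$$

**Proposition 2.** *Let $d\ge2$, $k/n\to0$ and $k/\ell^{2d}\to\infty$. Then*
$$
(k\ell^{d-1})^{1/2}\int_I\varphi(\hat\gamma_K-\bar\gamma_K)\,\mathrm d\boldsymbol\omega\ \xrightarrow{d}\ \mathcal N\{0,\sigma_K^2v(\varphi)\},\qquad
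\sigma_K^2=\int_0^\infty K_{d-1}(r)^2e^{-r}\,\mathrm dr .
$$
*For Hill's estimator $\sigma_K^2=\binom{2d-2}{d-1}$, whereas $\inf_K\sigma_K^2=1$.*

*Proof.* We first linearize on each ray. Let $\Psi(u)=uK(u)$ for $u\le1$ and $\Psi(u)=K(1)$ for $u>1$. By (2.4),
$$
\hat\gamma_K=\int_0^\infty\Psi\{N(t\boldsymbol\omega)/k\}\,\mathrm dt-K(1)T_{(k+1)} .
$$
Replacing $N$ by $nS$ and $T_{(k+1)}$ by $t(\boldsymbol\omega,\ell)$ gives $\bar\gamma_K$.

Write $\mathbf z(\boldsymbol\omega,r)=t(\boldsymbol\omega,\ell+r)\boldsymbol\omega$ and $U=N\{\mathbf z(\boldsymbol\omega,r)\}/k-e^{-r}$, so that $\mathsf EU^2\le e^{-r}/k$. The error in linearizing $\Psi$ at $e^{-r}$ is at most
$$
CU^21\{r>0\}+C|U|\,1\{|U|\ge|1-e^{-r}|\}.
$$
The second term has mean at most $C\min\{(e^{-r}/k)^{1/2},\,(k|e^r-1|)^{-1}\}$. The part of the ray with $t<t_0$ contributes $O(1/k)$ in the same way. The integrated mean error is thus $O\{(\ell+\log k)/k\}=O(k^{-3/4})$.

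Also $T_{(k+1)}-t(\boldsymbol\omega,\ell)=\gamma(\boldsymbol\omega,\ell)(\xi_{k+1}-\ell)+O\{(\xi_{k+1}-\ell)^2\}$. Using (2.3), we obtain
$$
\int\varphi(\hat\gamma_K-\bar\gamma_K)\,\mathrm d\boldsymbol\omega=\frac1k\sum_{i=1}^n\{\Phi(\mathbf X_i)-\mathsf E\Phi(\mathbf X)\}+O_P(k^{-3/4}), \tag{3.5}
$$
where
$$
\Phi(\mathbf x)=\int_{[0,\infty)}\int_I\varphi(\boldsymbol\omega)\gamma(\boldsymbol\omega,\ell+r)1\{\mathbf z(\boldsymbol\omega,r)<\mathbf x\}\,\mathrm d\boldsymbol\omega\,\nu(\mathrm dr)
$$
and $\nu$ has density $K_0-K_0'$ together with an atom $-K_0(0)$ at zero. The remainder in (3.5) is negligible by the condition on $k$.

We next bound $\Phi$. Let $R(\mathbf x)=\sup\{H(\mathbf z)-\ell:\mathbf z\in\mathcal C,\ \mathbf z\le\mathbf x\}$, which equals $H(\mathbf x)-\ell$ on $\mathcal C$. Then $\Phi=0$ unless $R\ge0$. If $R(\mathbf x)\ge r\ge0$, then $\mathbf x>\mathbf z(\boldsymbol\omega,r-C)$ for some $\boldsymbol\omega$ in a fixed $(\ell+r)^{-1}$-net of $J$, since $H$ is Lipschitz on $\mathcal C$. Hence
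$$
n\,\mathsf P\{R(\mathbf X)\ge r\}\le Ck(\ell+r)^{d-1}e^{-r}. \tag{3.6}
$$

Suppose that $\mathbf z<\mathbf x$, that $\mathbf z$ has angle in $I$, and that $H(\mathbf z)\ge\ell$. The segment from $\mathbf z$ to $\mathbf x$ stays in $\mathcal C$ for a length at least $\min(|\mathbf x-\mathbf z|,\ell/C)$, and there $H$ increases at rate at least $1/C$. So if $R\le c\ell$, for a small constant $c$, then $\mathbf x\in\mathcal C$ and $|\mathbf x-\mathbf z|\le CR$. The angles contributing to $\Phi(\mathbf x)$ then have measure at most $C(R/\ell)^{d-1}$. For $R>c\ell$ we use $|\Phi|\le C(1+R)$. In both cases,
$$
|\Phi|\le C(1+R)^d\ell^{1-d}\quad\text{on }\{R\ge0\}. \tag{3.7}
$$

Now fix $R>0$ and a continuity point $\boldsymbol\omega_0$ of $\varphi$, and take $\mathbf x=\mathbf z(\boldsymbol\omega_0,R)$. Put $w_i=\kappa_i(\boldsymbol\omega_0)\{x_i-z_i(\boldsymbol\omega,r)\}$. By (2.2), the map $\ell(\boldsymbol\omega-\boldsymbol\omega_0)\mapsto\mathbf w$ converges locally uniformly to an affine bijection onto the hyperplane $\sum w_i=R-r$. Its Jacobian with respect to $\mathrm dw_1\cdots\mathrm dw_{d-1}$ is $\iota(\boldsymbol\omega_0)$, by the calculation in Property 1. The positive part of this hyperplane has measure $(R-r)_+^{d-1}/(d-1)!$. Therefore
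$$
\ell^{d-1}\Phi(\mathbf x)\to\frac{\varphi}{\lambda\iota}(\boldsymbol\omega_0)\int_{[0,R]}\frac{(R-r)^{d-1}}{(d-1)!}\,\nu(\mathrm dr)=\frac{\varphi}{\lambda\iota}(\boldsymbol\omega_0)\{K_d(R)-K_{d-1}(R)\}. \tag{3.8}
$$
Property 1 and (3.6)–(3.8) give
$$
\frac{n\ell^{d-1}}k\,\mathsf E\Phi^2\to v(\varphi)\int_0^\infty(K_d-K_{d-1})^2e^{-r}\,\mathrm dr=v(\varphi)\sigma_K^2 .
$$
The equality holds because $\int2K_dK_{d-1}e^{-r}=\int K_d^2e^{-r}$, by parts. Further, $(\mathsf E\Phi)^2\le\mathsf P(R\ge0)\,\mathsf E\Phi^2=o(\mathsf E\Phi^2)$ and $n\mathsf E\Phi^4\le Ck\ell^{3(1-d)}$. Lyapunov's theorem applied to (3.5) gives the limit.

For $K\equiv1$ we have $K_{d-1}(r)=r^{d-1}/(d-1)!$, which yields the binomial coefficient. For every kernel, $\int K_{d-1}e^{-r}=\int K_0e^{-r}=1$, so $\sigma_K^2\ge1$. To approach this value, choose $K_{d-1}$ smooth and non-decreasing, zero near the origin and constant beyond a small $\delta$, with $\int K_{d-1}e^{-r}=1$. Differentiating it $d-1$ times gives an admissible $K_0$. ∎

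## 4. Efficiency and examples

### 4.1. The information bound

On one ray, Hill's estimator is the maximum likelihood estimator of an exponential scale above a threshold. We consider the corresponding local model for all rays at once, in which the decay rate changes beyond the surface $S=k/n$.

Let $k\to\infty$ and $\tau=(k\ell^{d-1})^{-1/2}$. Take a smooth function $a$ supported in the interior of $J$. Take a smooth $\chi$ on $\mathbb R$ that vanishes on a left half-line and has $\chi'=1$ on $[0,\infty)$. Define
$$
H^*(\mathbf z)=H(\mathbf z)+\tau\,a(\mathbf z/|\mathbf z|)\,\chi\{H(\mathbf z)-\ell\} \tag{4.1}
$$
on $\mathcal C$, and $H^*=H$ elsewhere. Beyond the threshold surface, the hazard along each ray is multiplied by exactly $1+\tau a$. The angular dependence function becomes $\lambda^*=(1+\tau a)\lambda$.

**Property 5.** *For large $n$, $e^{-H^*}$ is the survivor function of a law $\mathsf P^*$ with standard exponential margins, and (2.2) holds for these laws. If $a$ is replaced by $ha$, with $h\in\mathbb R$, the log likelihood ratio of the sample is $h\Gamma_n-h^2\mathcal I/2+o_P(1)$ under $\mathsf P$. Here $\Gamma_n\xrightarrow{d}\mathcal N(0,\mathcal I)$ and*
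$$
\mathcal I=\int a^2\iota\,\mathrm d\boldsymbol\omega\int_{\mathbb R}\{(1-\partial_r)^d\chi(r)\}^2e^{-r}\,\mathrm dr .
$$

*Proof.* Write $r=H-\ell$. The perturbation is confined to a set $\{r\ge-C\}$ inside $\mathcal C$. There, a derivative of $H^*-H$ of order $q$, with $1\le q\le d$, equals
$$
\tau\big[a\chi^{(q)}(r)H_{i_1}\cdots H_{i_q}+O\{\varepsilon+(1+r_+)/|\mathbf z|\}\big].
$$
This is uniformly $O(\tau)$. As $\tau=o(\ell^{-1/2})$, condition (2.2) is preserved.

Expanding $p^*=(-1)^d\partial_1\cdots\partial_de^{-H^*}$ shows that $p^*>0$ on this set, and that
$$
\log(p^*/p)=-\tau\{s+o(1)(1+r_+)\},\qquad s=a\,(1-\partial_r)^d\chi .
$$
The difference $e^{-H^*}-e^{-H}$ vanishes near the boundary of $\mathcal C$, and decays exponentially together with its derivatives. It is thus the integral of $p^*-p$ over the upper orthant. Hence $\mathsf P^*=\mathsf P+(p^*-p)\,\mathrm d\mathbf z$ is a probability law with the same margins.

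Now replace $a$ by $ha$ in (4.1), leaving $s$ as defined. Property 1 gives
$$
n\mathsf E\{(p^*/p)^{1/2}-1+h\tau s/2\}^2\to0,\qquad n\tau^2\mathsf Es^2\to\mathcal I,
$$
together with $n\tau^4\mathsf Es^4\to0$ and $n\tau^2(\mathsf Es)^2\to0$. The usual expansion of the logarithm under quadratic mean differentiability (van der Vaart [19], proof of Theorem 7.2) gives the result, with $\Gamma_n=-\tau\sum_i\{s(\mathbf X_i)-\mathsf Es\}$. ∎

The target is $\psi(\mathsf P)=\int\varphi/\lambda$. Call an estimator $\hat\psi_n$ *regular* if there are constants $\mu_n$ such that $\tau^{-1}\{\hat\psi_n-\psi(\mathsf P^*)-\mu_n\}$ converges in law under every sequence (4.1), with neither $\mu_n$ nor the limit depending on $(a,\chi)$. The constants allow for bias. The estimator may use the whole sample and the true margins.

**Proposition 3.** *Let $d\ge2$, $k\to\infty$ and $k/n\to0$. The limit law of any regular estimator has variance at least $v(\varphi)$. The pooled estimators of Proposition 1, with $\sum c_j=1$, and those of Proposition 2 are regular under the conditions stated there.*

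*Proof.* Along the direction $ha$, the target changes by $h\tau\dot\psi+o(\tau)$, where $\dot\psi=-\int\varphi a/\lambda$. By Property 5 and Hájek's convolution theorem (van der Vaart and Wellner [20], Theorem 3.11.2), the limit law of a regular estimator has $\mathcal N(0,\dot\psi^2/\mathcal I)$ as a convolution factor.

Letting $a$ approach $\varphi/(\lambda\iota)$ in $L^2$ makes $\dot\psi^2/\int a^2\iota$ approach $v(\varphi)$. It remains to make the second factor of $\mathcal I$ approach one. Consider
$$
\chi_0(r)=e^r\int_{r_+}^\infty\frac{(y-r)^{d-1}}{(d-1)!}\,(y-1)e^{-y}\,\mathrm dy .
$$
This equals $r+d-1$ for $r\ge0$, and is $e^r$ times a polynomial for $r<0$. It satisfies $(1-\partial_r)^d\chi_0=(r-1)1\{r>0\}$ in the sense of distributions, so its factor is exactly one. Average $\chi_0(r+y)$ against a smooth density on $0\le y\le\delta$, and cut off the result smoothly on $[-\delta^{-1}-1,-\delta^{-1}]$. This gives admissible functions $\chi$ whose factor tends to one as $\delta\to0$.

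For regularity, Propositions 1 and 2 apply under $\mathsf P^*$ by Property 5, with $\gamma$ replaced by its counterpart $\gamma^*$. For $r\ge0$,
$$
\gamma^*(\boldsymbol\omega,\ell+r)=\frac{\gamma(\boldsymbol\omega,\ell+r')}{1+\tau a\chi'(r')},\qquad\text{where }r'+\tau a\chi(r')=r .
$$
Here $|r'-r|\le C\tau(1+r)$ and $\chi'(r')=1+O(\tau)$. Consequently
$$
\gamma^*(\boldsymbol\omega,\ell+r)=\gamma(\boldsymbol\omega,\ell+r)-\tau a/\lambda+o(\tau)(1+r).
$$
Both $\sum|c_j|\{1+\log(k/j)\}$ and $\int(1+r)|K_0|e^{-r}\,\mathrm dr$ are bounded. Each centring therefore changes by $\psi(\mathsf P^*)-\psi(\mathsf P)+o(\tau)$, as required. ∎

The bound is thus sharp in every dimension, and the pooled Hill estimator has efficiency $1/2$, $1/6$, $1/20,\dots$ for $d=2,3,4,\dots$. For $d=2$, the bound is attained by $\int\varphi\hat\gamma_b$ whenever $b\to\infty$ and $b/k\to0$.

Limit (3.8) explains the loss. An observation at height $r$ above the threshold surface has efficient score proportional to $r-1$. Pooling Hill estimators counts it once for every ray whose threshold it exceeds. Its influence is then proportional to $r^d/d!-r^{d-1}/(d-1)!$, which gives too much weight to the most extreme observations.

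### 4.2. Examples

**Example 1 (Inverted extreme value distribution).** Here $H=\kappa$ is a stable tail dependence function. Assumption (2.1) holds wherever $\kappa$ is $d$ times continuously differentiable with positive partial derivatives. Since $\gamma=1/\lambda$ exactly, the limits above are centred at the true value.

In the bivariate logistic case, $\kappa(x,y)=(x^{1/\alpha}+y^{1/\alpha})^\alpha$ with $0<\alpha\le1$. Changing variable to $u=\omega/\lambda(\omega)$ gives
$$
\int_0^1\iota\,\mathrm d\omega=\int_0^1u^{1/\alpha-1}\,\mathrm du=\alpha .
$$
So $\alpha\ell$ may be read as the effective number of rays.

**Example 2 (Bivariate normal distribution).** Let the correlation be $\rho\in(-1,1)$, with precision matrix $\Omega$. Take $J$ inside the range where $\rho$ is smaller than both $\{\omega/(1-\omega)\}^{1/2}$ and its reciprocal. Let $q(x)$ be the upper $e^{-x}$ quantile of the standard normal law, and put $\mathbf q=(q(x),q(y))^\top$ and $\mathbf m=\Omega\mathbf q$. Up to a constant,
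$$
H=\tfrac12\mathbf q^\top\Omega\mathbf q-\log\int_{\mathbb R_+^2}\exp(-\mathbf m^\top\mathbf s-\tfrac12\mathbf s^\top\Omega\mathbf s)\,\mathrm d\mathbf s .
$$
On $\mathcal C$, both $m_i$ are positive and of order $t^{1/2}$. As a function of $\mathbf m$, the second term has first derivatives asymptotic to $1/m_i$ and second derivatives $O(1/t)$. The derivative $q'$ is Mills' ratio at $q$, so $q'=q^{-1}-q^{-3}+O(q^{-5})$ and $q''=O(q^{-3})$.

These facts give (2.1), with $\nabla^2H=O(1/t)$. They also give $\mathbf z\cdot\nabla H=\kappa(\mathbf z)+1-(\kappa_1+\kappa_2)/2+o(1)$, and hence
$$
\lambda(\omega)\gamma(\omega,s)=1+\frac{\kappa_1(\omega)+\kappa_2(\omega)-2+o(1)}{2s}.
$$
This is the logarithmic bias noted in [21]. It is negligible after pooling when $k=o(\ell)$, a range covered by Proposition 1. Its leading term is the same for every $b$, so here trimming halves the variance with no first-order change in bias.

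**Example 3 (Complete dependence).** If $X=Y$, then $\kappa_1\kappa_2=0$ off the diagonal, and every $T(\omega)$ is a multiple of $X$. All rays give the same estimator up to scale, and pooling leaves the rate at $k^{1/2}$. Positivity of the $\kappa_i$ therefore cannot be dropped.

## 5. Statistical methodology

We return to $d=2$.

### 5.1. Unknown margins

In practice the $j$th largest value in each margin may be replaced by the score $\log\{(n+1)/j\}$. Write $\tilde N$, $\tilde T_{(j)}$ and $\tilde\gamma_b$ for the quantities computed from these scores.

**Proposition 4.** *If $\log(k/b)=o(\ell)$, then $\int_I|\tilde\gamma_b-\hat\gamma_b|\,\mathrm d\omega=o_P\{(k\ell)^{-1/2}\}$.*

*Proof.* Both coordinates of $\boldsymbol\omega/\lambda(\omega)$ are at most one and strictly monotone on $J$, so they are bounded away from one on $I$. Hence, for some $\delta\in(0,1/4)$,
$$
t\max(\omega,1-\omega)\le(1-4\delta)H(t\boldsymbol\omega)+C,\qquad t\ge0,\ \omega\in I. \tag{5.1}
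$$
For exponential order statistics, Doob's inequality on dyadic blocks of indices gives
$$
\max_{j\le n}\,j^{1/2}(j/n)^\delta\,\big|\xi_j-\log\{(n+1)/j\}\big|=O_P(1).
$$
In either margin, let $\pi$ be the increasing piecewise linear map that sends scores to observations and fixes zero. Then $|\pi(x)-x|\le Vn^{-1/2}e^{(1/2+\delta)x}$ on $[0,\log(n+1)]$, where $V=O_P(1)$.

Put $h(t)=CVn^{-1/2}\exp\{(1/2-\delta)H(t\boldsymbol\omega)\}$, and note that $h(t+1)\le Ch(t)$. Bound (3.6) needs no condition on $k$. It shows that $\sup_{\omega\in I}H(T_{(1)}\boldsymbol\omega)\le(1+\delta)\log n$ with probability tending to one. On that event, for $t\le T_{(1)}+1$, the point $t\boldsymbol\omega$ lies in $[0,\log n]^2$ and $h(t)$ is uniformly $o_P(1)$. By (5.1),
$$
N[\{t+h(t)\}\boldsymbol\omega]\le\tilde N(t\boldsymbol\omega)\le N[\{t-h(t)\}\boldsymbol\omega].
$$
Thus, with probability tending to one, $|\tilde T_{(j)}-T_{(j)}|\le Ch(T_{(j)})$ for all $j$ and all $\omega\in I$.

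For $j\le k+1$, Rényi's representation gives
$$
n^{-1/2}\,\mathsf Ee^{(1/2-\delta)\xi_j}\le Cj^{-1/2}e^{-\delta\ell}.
$$
Finally,
$$
b\hat\gamma_b=(k-b)T_{(k-b+1)}+\sum_{j=k-b+1}^kT_{(j)}-kT_{(k+1)} .
$$
The integrated error is therefore $O_P\{(k/b)k^{-1/2}e^{-\delta\ell}\}$, which is of the required order. ∎

For example, take $b=\lceil k/\min(k,\ell)^{1/2}\rceil$. The rank-based estimator then attains the information bound for every sequence with $k\to\infty$ and $k/n\to0$. Its regularity follows from Proposition 4 and the contiguity implied by Property 5. Knowledge of the margins is therefore of no first-order value on these rays.

### 5.2. Composite likelihood

Suppose that on $I$ we have $\lambda=\lambda_{\boldsymbol\beta}=f_0+\boldsymbol\beta^\top\mathbf f$, where $f_0$ and $\mathbf f$ are known and continuously differentiable, and the components of $\mathbf f$ are linearly independent. Let $w$ be a positive weight of bounded variation, bounded away from zero. Let $\hat{\boldsymbol\beta}$ maximize
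$$
\int_Iw(\omega)\{\log\lambda_{\boldsymbol\beta}(\omega)-\lambda_{\boldsymbol\beta}(\omega)\hat\gamma_b(\omega)\}\,\mathrm d\omega \tag{5.2}
$$
over the parameters for which $\lambda_{\boldsymbol\beta}>0$ on $I$. With $b=k$, $w=1$ and a Bernstein basis, this is the criterion of [16], with its grid of rays replaced by an integral over $I$.

**Proposition 5.** *Suppose that $\sigma^2_{k,b}\to\sigma^2$, and that $\gamma(\omega,s)-1/\lambda(\omega)=o\{(k\ell)^{-1/2}\}$ uniformly in $\omega\in I$ and $s\ge\ell$. Then*
$$
(k\ell)^{1/2}(\hat{\boldsymbol\beta}-\boldsymbol\beta)\xrightarrow{d}\mathcal N(0,\sigma^2P^{-1}QP^{-1}),
$$
*where*
$$
P=\int_I\frac{w\,\mathbf f\mathbf f^\top}{\lambda^2}\,\mathrm d\omega,\qquad Q=\int_I\frac{w^2\,\mathbf f\mathbf f^\top}{\lambda^2\iota}\,\mathrm d\omega .
$$
*The same holds with $\tilde\gamma_b$ in place of $\hat\gamma_b$ if $\log(k/b)=o(\ell)$.*

*Proof.* Criterion (5.2) is strictly concave. Its stationary equation is $\int w\mathbf f/\lambda_{\boldsymbol\beta}=\int w\mathbf f\hat\gamma_b$. The left side is deterministic, with invertible derivative $-P$ at the true parameter. Apply Proposition 1 to linear combinations of the right side, and then the inverse function theorem and the delta method. Proposition 4 gives the last claim. ∎

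By the Cauchy–Schwarz inequality, $P^{-1}QP^{-1}$ is at least $(\int\iota\,\mathbf f\mathbf f^\top/\lambda^2)^{-1}$, with equality when $w=\iota$. The usual composite likelihood can thus be improved in two separate ways. Weighting the rays by $\iota$ optimizes the matrix, and trimming reduces $\sigma^2$ from $2$ to $1$.

## 6. Discussion

The function $\iota=\kappa_1\cdots\kappa_d/\lambda^d$ describes how information about the decay rates is distributed over rays. Pooling raises the effective sample size by a factor of order $\log^{d-1}(n/k)$, and Hill's estimator recovers a fraction of this information that depends only on the dimension.

The results concern compact sets of rays on which every $\kappa_i$ is positive. They exclude the flat parts of the normal $\kappa$ near the axes, and all asymptotically dependent laws. For $d\ge3$ we need $k$ to grow faster than a power of $\ell$, and the kernels that we use to approach the bound change sign.

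The gain is logarithmic, and we have not studied finite samples. In the inverted logistic simulation of [21], $\alpha\ell$ is close to one, so the white noise approximation should not be expected to be accurate there.

Our comparisons are made at a common $k$. If $\gamma(\omega,s)-1/\lambda(\omega)$ decays like $e^{-cs}$, heavy trimming multiplies the bias by $1+c$, and this would have to be weighed against the smaller variance. The bound also treats $L$ as unknown. If $L$ were known, the positions of the thresholds would carry further information about $\lambda$.

Finally, $\lambda$ can be estimated through the limit set of the sample cloud (Nolde and Wadsworth [17], Simpson and Tawn [18], Campbell and Wadsworth [4]). Such methods use each observation once, at its own angle, as the efficient score does. Whether they attain the bound of Proposition 3 remains open.
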